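# Knaster–Kuratowski–Mazurkiewicz Theorem and Minimax Inequalities for Weakly H-Convex Sets in Locally H-Convex Spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Horvath [10, 11] showed that Browder's fixed point theorem [5] and Fan's minimax inequality [7] survive when convex hulls are replaced by an increasing family of contractible sets $\Gamma_A$. Bardaro and Ceppitelli [2] called this structure an H-space, and treated noncompact spaces and functions with values in a Riesz space.

Two kinds of convex set occur in [2]. An H-convex set contains $\Gamma_A$ whenever it contains $A$, while a weakly H-convex set need only meet $\Gamma_A$ in a contractible set. The weak notion is used there for coercivity alone, and the level sets of the functions must be H-convex. We ask whether weakly H-convex level sets are enough.

The difference is large. In $[0,1]^n$, with $\Gamma_A$ the smallest box containing $A$, the H-convex sets are the products of intervals, but every coordinatewise monotone arc is weakly H-convex. Weakly H-convex sets are not stable under intersection, so the usual argument with hulls is not available.

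The answer depends on dimension. Let $X$ be a compact H-space with a base of open H-convex sets. Let $f(x,y)$ be a real function, lower semicontinuous in $y$, whose sets $\{x:f(x,y)>\lambda\}$ are weakly H-convex. We prove that
$$\min_y\sup_x f(x,y)\le\sup_x f(x,x)\tag{1}$$
provided the points $y$ at which $f(\cdot,y)$ is not upper semicontinuous can be covered by countably many compact C-spaces. Thus (1) holds without any continuity in $x$ when $X$ is finite dimensional. It holds in every dimension, without metrizability, when each $f(\cdot,y)$ is upper semicontinuous at $y$. Without the proviso it fails on the Hilbert cube.

Theorems 1 and 2 are the underlying fixed point and intersection theorems. Theorem 3 is a selection theorem for compact metrizable ranges, with no restriction on dimension. Theorem 4 gives the noncompact, Riesz space valued inequalities, under a stronger coercivity condition than that of [2]. Corollary 2 obtains (1), under separate semicontinuity, when the level sets merely meet each coordinate box in a connected set. Section 4 shows that none of our additional hypotheses on $X$ and $f$ can be omitted, and that the two-function form fails already on the square.

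The closest earlier results are the following. For H-convex or convex values there are the theorems of Horvath [11], Park [16] and Saveliev [18], and the lower semicontinuous fixed point theorems of Gale and Mas-Colell [8] and Wu [20]. For contractible values, McClendon [13] and Uspenskij [19] require an open graph, whereas we have only open fibres or lower semicontinuity. Michael's theorem [14] yields Theorem 1 for closed values in a finite dimensional metrizable space. It does not extend to infinite dimensional domains, by an example of Pixley [17]. Gutev and Valov [9] use C-spaces to obtain selections of convex-valued maps that avoid given sets.

## 2. A Knaster–Kuratowski–Mazurkiewicz Theorem for Weakly H-Convex Sets

All spaces are Hausdorff, and the finite sets indexing $\Gamma$ are nonempty. The *fibres* of a multifunction $T$ are the sets $\{y:x\in T(y)\}$. We call $T$ *lower semicontinuous* (l.s.c.) if $\{y:T(y)\cap U\ne\emptyset\}$ is open for every open $U$. As in [2], we put $F^*(y)=\{x:y\notin F(x)\}$.

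**Definition 1.** An *H-space* [2] is a nonempty space $X$ with nonempty contractible subsets $\Gamma_A$, indexed by the finite sets $A\subset X$ and increasing with $A$. A set $D$ is *H-convex* if $\Gamma_A\subset D$ for all finite $A\subset D$. It is *weakly H-convex* if $\Gamma_A\cap D$ is nonempty and contractible for all such $A$. A set $K$ is *H-compact* if, for each finite $A$, the set $K\cup A$ lies in a compact weakly H-convex set.

We call $K$ *strongly H-compact* if this compact set can be taken H-convex. We call $X$ *locally H-convex* if its open H-convex sets form a base.

**Definition 2.** A compact space is a *C-space* [1] if, for every sequence of open covers $\mathcal U_n$, there are families $\mathcal V_n$ of pairwise disjoint open sets such that $\mathcal V_n$ refines $\mathcal U_n$ and $\bigcup_n\mathcal V_n$ is a cover. A set $M\subset X$ is *small* if its intersection with each compact set is covered by countably many compact C-subspaces of $X$.

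*Remarks.* (1) Convex subsets of locally convex spaces are locally H-convex. So are the l.c. metric spaces of [11], and every cube $[0,1]^J$ with the *box structure*
$$\Gamma_A=\prod_{j}\Big[\min_{a\in A}a_j,\ \max_{a\in A}a_j\Big].$$

(2) Strong H-compactness is the direct analogue of Lassonde's c-compactness [12].

(3) Finite dimensional compact spaces, and closed subsets of compact C-spaces, are C-spaces. If the compact subsets of $X$ are finite dimensional, every subset of $X$ is small.

(4) The intersection of a weakly H-convex set with an H-convex set is weakly H-convex.

For a family $(B_i)_{i\in I}$ and a finite nonempty $\sigma\subset I$, write $B_\sigma=\bigcap_{i\in\sigma}B_i$. The *nerve of the family on $D$* is the simplicial complex of those $\sigma$ for which $B_\sigma\cap D\neq\emptyset$. We use the nerve theorem in the following form [4]: if all nonempty finite intersections of an open cover are weakly contractible, its nerve is weakly homotopy equivalent to the space.

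**Definition 3.** Let $\mathcal B$ be a base of open H-convex sets. A nonempty set $D$ has *property* (N) for $\mathcal B$ if every family of members of $\mathcal B$ that covers $D$ has a contractible nerve on $D$.

**Lemma 1.** *In a locally H-convex space, every nonempty weakly H-convex set $D$ has property* (N) *for every such base.*

*Proof.* By Remark (4) and the nerve theorem, it is enough to show that every nonempty weakly H-convex set $D$ is weakly contractible. We use the skeleton construction of [11].

Let $\varphi:S^{n-1}\to D$ be continuous, $n\geq1$. Triangulate the open unit ball so that the diameter of each simplex is at most its distance from $S^{n-1}$. For each vertex $v$, choose a nearest point $v'\in S^{n-1}$, and put $A_s=\{\varphi(v'):v\text{ a vertex of }s\}$ for each simplex $s$. By induction on skeleta there is a continuous map $\psi$ on the open ball with $\psi(s)\subset\Gamma_{A_s}\cap D$.

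Let $z\in S^{n-1}$, and let $V$ be an open H-convex neighbourhood of $\varphi(z)$. Every simplex $s$ meeting a small enough neighbourhood of $z$ has $A_s\subset V$, hence $\psi(s)\subset V$. So $\psi$ extends $\varphi$ continuously. ∎

We next fix some notation. Let $I$ be a set. For finite nonempty $J\subset I$, let $\Delta_J$ be the simplex with vertex set $J$. For $p\in\Delta_J$, let $\mu(p)$ be the set of indices at which the barycentric coordinates of $p$ are largest. Then
$$\mu(p')\subset\mu(p)\quad\text{for all }p'\text{ near }p.\tag{2}$$

A family $(N_z)_{z\in Z}$ of complexes with vertices in $I$ is *l.s.c.* if $\{z:\sigma\in N_z\}$ is open for every $\sigma$. A *section* over $A\subset Z$ is a continuous map $g:A\to\Delta_J$, for some finite $J\subset I$, such that $\mu(g(z))\in N_z$ for all $z\in A$. The set $J$ may be enlarged when a section is extended.

**Lemma 2.** *Let $(N_z)$ be an l.s.c. family on a normal space $Z$, and let $g$ be a section over a closed set $A$. Then $g$ extends to a section over a closed neighbourhood of $A$. It extends to a section over $Z$ in each of these cases:*

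(a) *$I$ is finite and every $N_z$ is contractible;*

(b) *$Z$ is compact and all the $N_z$ are the same contractible complex $N$.*

*Proof.* Extend $g$ to a map $Z\to\Delta_J$ by Tietze's theorem. By (2), the set $\{z:\mu(g(z))\in N_z\}$ is open. This gives the first assertion.

For a subcomplex $L$ of $\Delta_J$, put $R_J(L)=\{p\in\Delta_J:\mu(p)\in L\}$. This is the open star of $L$ in the barycentric subdivision. It is therefore a Euclidean neighbourhood retract that deformation retracts onto $L$. If $L$ is contractible, $R_J(L)$ is a retract of a Euclidean space, hence an absolute extensor for normal spaces.

(a) Each $z$ has a neighbourhood on which $N_{z'}\supset N_z$. So the set $Z_m$ of points at which $N_z$ has at most $m$ simplices is closed, and $N_z$ is locally constant on $Z_m\setminus Z_{m-1}$. Also $Z_0=\emptyset$.

Suppose $g$ has been extended over $A\cup Z_{m-1}$, and extend it over a closed neighbourhood $V$ of this set. The set $Z_m\setminus\operatorname{int}V$ is a finite disjoint union of closed sets $Z^L$, with $N_z=L$ on $Z^L$. Extend $g|V\cap Z^L$ to a map $Z^L\to R_I(L)$. Pasting gives a section over $A\cup Z_m$, and $Z_m=Z$ for large $m$.

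(b) We may assume $A\neq\emptyset$. The finite complex $N\cap\Delta_J$ is null-homotopic in $N\cap\Delta_{J'}$ for some finite $J'\supset J$. So $g$ is null-homotopic in $R_{J'}(N\cap\Delta_{J'})$, and Borsuk's homotopy extension theorem applies. ∎

Now let $(N_y)_{y\in X}$ be an l.s.c. family of contractible complexes on a compact space $X$. Borrowing a term from sheaf theory, we call a compact set $K\subset X$ *soft* if the following holds: for every compact $Z$ and every continuous $\pi:Z\to K$, each section of $(N_{\pi(z)})_{z\in Z}$ over a closed set extends over $Z$. Closed subsets of soft sets are soft, and points are soft by Lemma 2(b).

**Lemma 3.** *Let $K\subset X$ be compact.*

(a) *If $K'\subset K$ is soft and all compact subsets of $K\setminus K'$ are soft, then $K$ is soft. In particular, finite unions of soft sets are soft.*

(b) *If $K$ is a C-space, then $K$ is soft.*

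*Proof.* Let $\pi:Z\to K$ be given, and let $g$ be a section over a closed set $A$.

(a) Extend $g$ over $A\cup\pi^{-1}(K')$, and then over a closed neighbourhood $V$ of this set. The image of $Z\setminus\operatorname{int}V$ is a compact subset of $K\setminus K'$, so the section extends over $Z\setminus\operatorname{int}V$ as well.

(b) We adapt the join construction of Uspenskij [19]. We construct disjoint finite sets $I_1,I_2,\dots$ and closed sets $W_a\subset K$, $a\in I_n$, whose interiors in $K$ cover $K$ for each $n$. Let $P_n$ be the join $I_1*\dots*I_n$, with barycentric coordinates $t_a$. Consider the closed set
$$Z_n=(A\times P_n)\cup\{(z,t)\in Z\times P_n:\ \pi(z)\in W_a\text{ whenever }t_a>0\}.$$
We also construct sections $h_n$ over $Z_n$, relative to the map $(z,t)\mapsto\pi(z)$, with $h_n(z,t)=g(z)$ for $z\in A$.

Start with $P_0=\emptyset$. Given $h_n$, let $P'$ be the cone over $P_n$, which is a point if $n=0$. Together, $h_n$ and $g$ define a section over $A'=Z_n\cup(A\times P')$.

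Let $y\in K$. Since $\{y\}$ is soft, this section extends over $A'\cup(\pi^{-1}(y)\times P')$, and then over a neighbourhood of that set. By compactness, it extends over $A'\cup(\pi^{-1}(W)\times P')$ for some closed neighbourhood $W$ of $y$ in $K$.

Choose finitely many such sets $W_a$, $a\in I_{n+1}$, whose interiors cover $K$. The complex $P_{n+1}$ consists of copies of $P'$, one for each $a\in I_{n+1}$, glued along $P_n$. On the part of $Z_{n+1}$ lying over the $a$th copy, use the extension belonging to $W_a$. These extensions agree on $Z_{n+1}\cap(Z\times P_n)=Z_n$, so they define $h_{n+1}$.

Since $K$ is a compact C-space, there are an integer $n$ and open sets $V_a\subset W_a$, $a\in I_1\cup\dots\cup I_n$, which cover $K$ and are pairwise disjoint within each $I_k$. A subordinate partition of unity is a map $t:K\to P_n$ with $(z,t(\pi(z)))\in Z_n$ for all $z$. Then $z\mapsto h_n(z,t(\pi(z)))$ is a section extending $g$. ∎

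We shall use Horvath's form of Browder's theorem ([10]; it is also the compact case of [2, Theorem 2] with $F=G$):

(H) *On a compact H-space, a multifunction with open fibres and nonempty H-convex values has a fixed point.*

**Theorem 1.** *Let $X$ be a compact locally H-convex space, and let $T:X\to X$ be an l.s.c. multifunction. Suppose that:*

(a) *the values of $T$ are nonempty and weakly H-convex or, more generally, have property* (N) *for one fixed base $\mathcal B$;*

(b) *either $X$ is metrizable, or there is a multifunction $S$ with open fibres such that $S(y)\subset T(y)\subset\overline{S(y)}$ for all $y$ (for instance, $T$ has open fibres);*

(c) *the set $\Sigma=\{y:y\in\overline{T(y)}\setminus T(y)\}$ is small.*

*Then $T$ has a fixed point.*

*Proof.* Suppose it has none. Let $I$ be the set of all pairs $i=(U_i,B_i)$ of disjoint open sets with $B_i\in\mathcal B$, and put
$$N_y=\{\sigma:\ y\in U_\sigma,\ T(y)\cap B_\sigma\neq\emptyset\}.$$
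This family is l.s.c. Since $y\notin T(y)$, the sets $B_i$ with $y\in U_i$ cover $T(y)$. Their nerve on $T(y)$ is $N_y$, which is therefore contractible.

*Step 1: $X$ is not soft.* Otherwise there is a section $g$ over $X$. Put $T_0(y)=B_{\mu(g(y))}$. This set is nonempty and H-convex. It does not contain $y$, because $y\in U_i$ for $i\in\mu(g(y))$. By (2), $T_0(y')\supset T_0(y)$ for $y'$ near $y$, so $T_0$ has open fibres. This contradicts (H).

*Step 2: if $K$ is a compact subset of an open set $O$, and $T(y)\cap O=\emptyset$ for all $y\in K$, then $K$ is soft.* Choose an open $U$ with $K\subset U\subset\overline U\subset O$. Cover $X\setminus O$ by finitely many $B\in\mathcal B$ disjoint from $U$, and let $J_0$ be the set of the corresponding pairs $(U,B)$.

For finite $J\supset J_0$ and $y\in K$, the complex $N_y\cap\Delta_J$ is the nerve on $T(y)$ of a family covering $T(y)$. It is thus contractible. Taking $J$ large enough for the given section, we conclude by Lemma 2(a).

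*Step 3.* Let $Y$ be the closed set of points having no soft closed neighbourhood. By Lemma 3(a), all compact subsets of $X\setminus Y$ are soft. Hence $Y\neq\emptyset$, by Step 1.

Every soft set $K$ meets $Y$ in a nowhere dense subset of $Y$. Indeed, otherwise some $y\in Y$ has a closed neighbourhood $V$ with $V\cap Y\subset K$, and then $V$ is soft by Lemma 3(a). Combined with Step 2, this gives:
$$\text{if an open set }O\text{ meets }Y,\text{ then }T(y)\cap O\neq\emptyset\text{ for some }y\in O\cap Y.\tag{3}$$

*Step 4.* By (c), $\Sigma\subset\bigcup_{n\ge1}K_n$ with $K_n$ compact C-spaces. By Lemma 3(b) and Step 3, each $K_n\cap Y$ is nowhere dense in $Y$. We finish with a cluster point argument in the manner of Namioka [15].

Starting from $O_0=X$, we choose open sets $O_n$ meeting $Y$, with $\overline{O_n}\subset O_{n-1}\setminus K_n$. Given $O_{n-1}$, use (3) to find $y\in O_{n-1}\cap Y$ such that $T(y)$ meets $O_{n-1}$. Define an open neighbourhood $O\subset O_{n-1}$ of $y$ as follows.

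- If $S$ is given, pick $x_n\in S(y)\cap O_{n-1}$, and let $O=\{y'\in O_{n-1}:x_n\in S(y')\}$.
- If $X$ is metrizable, let $O=\{y'\in O_{n-1}:T(y')\cap O_{n-1}\neq\emptyset\}$.

The open set $O\setminus K_n$ meets $Y$. Choose an open $O_n$ meeting $Y$ whose closure lies in $O\setminus K_n$. In the metrizable case, also require $\operatorname{diam}O_n<1/n$.

In the first case, let $z$ be a cluster point of $(x_n)$. Then $z\in\bigcap_n\overline{O_n}=\bigcap_nO_n$, so $x_n\in T(z)$ for all $n$. In the second case, let $z$ be the point of $\bigcap_nO_n$. Then $T(z)$ meets every $O_n$.

In both cases $z\in\overline{T(z)}$, so $z\in\Sigma$. But $z$ belongs to no $K_n$, a contradiction. ∎

We now remove the compactness of $X$, by the method of [2, Theorem 1]. A set is *compactly closed* (*open*) if its trace on each compact set is closed (open) in that set.

**Theorem 2.** *Let $X$ be a locally H-convex space and $F:X\to X$ a multifunction such that:*

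(a) *$F(x)$ is compactly closed and contains $x$, for every $x$;*

(b) *$F^*(y)$ is weakly H-convex, for every $y$;*

(c) *the set $\{y:y\in\overline{F^*(y)}\}$ is small;*

(d) *there are a compact set $L$ and a strongly H-compact set $K$ such that $\bigcap_{x\in D}(F(x)\cap D)\subset L$ for every nonempty compact H-convex $D\supset K$.*

*Then $\bigcap_{x\in X}F(x)\neq\emptyset$.*

*Proof.* Let $A$ be finite, and choose a compact H-convex $D\supset K\cup A$. It is a locally H-convex space in its own right. On $D$, the multifunction $T(y)=F^*(y)\cap D$ has open fibres, weakly H-convex values and no fixed point, and it satisfies (c) of Theorem 1. Hence $T(y)=\emptyset$ for some $y\in D$.

This point lies in $\bigcap_{x\in D}F(x)$, hence in $L\cap\bigcap_{x\in A}F(x)$. So the closed subsets $F(x)\cap L$ of $L$ have the finite intersection property. ∎

Lemma 2 also yields a selection theorem.

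**Theorem 3.** *Let $X$ be a compact metrizable locally H-convex space and $Z$ a normal space. Every l.s.c. multifunction $T:Z\to X$ with nonempty closed weakly H-convex values has a continuous selection.*

*Proof.* Put $T_0=T$, and suppose that $T_{n-1}$ is l.s.c. with nonempty weakly H-convex values. Cover $X$ by finitely many open H-convex sets $B_i$ of diameter less than $1/n$. By Lemmas 1 and 2(a), their nerves on the sets $T_{n-1}(z)$ admit a section $g$ over $Z$. Put
$$T_n(z)=T_{n-1}(z)\cap B_{\mu(g(z))}.$$
These sets are nonempty, weakly H-convex and of diameter less than $1/n$. By (2), $T_n$ is l.s.c.

Let $s(z)\in T(z)$ be the unique point of $\bigcap_n\overline{T_n(z)}$. For $z'$ near $z$, the set $T_n(z')$ meets the open ball of radius $1/n$ about $s(z)$, so $d(s(z'),s(z))<2/n$. Hence $s$ is continuous. ∎

## 3. Some Minimax Inequalities

Let $(E,C)$ be a topological Riesz space whose positive cone $C$ is closed and has nonempty interior $\mathring C$. Let $\Omega$ be either $\mathring C$ or $E\setminus(-C)$. These two choices correspond to Theorems 3 and 4 of [2]. In both cases $\Omega$ is open and $\Omega+C\subset\Omega$.

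A function $u:X\to E$ is *upper semicontinuous at $y$* if, for each $e\in\mathring C$, we have $u(x)\le u(y)+e$ for all $x$ near $y$.

**Theorem 4.** *Let $X$ be a locally H-convex space and $f:X\times X\to E$ a function such that:*

(a) *$\{x:f(x,y)\in\lambda+\Omega\}$ is weakly H-convex, for all $y\in X$ and $\lambda\in E$;*

(b) *$\{y:f(x,y)\in\lambda+\Omega\}$ is compactly open, for all $x\in X$ and $\lambda\in E$;*

(c) *the set of $y$ such that $f(\cdot,y)$ is not upper semicontinuous at $y$ is small;*

(d) *for some strongly H-compact $K$, the set $\{y:f(x,y)\notin\lambda+\Omega\text{ for all }x\in K\}$ is compact for every $\lambda\in E$.*

*Then, for each $\lambda\in E$, either $f(x_0,x_0)\in\lambda+\Omega$ for some $x_0$, or there is $y_0$ with $f(x,y_0)\notin\lambda+\Omega$ for all $x$.*

*Proof.* Suppose that $f(x,x)\notin\lambda+\Omega$ for all $x$, and fix $e\in\mathring C$. The sets $\Omega_n=\lambda+e/n+\Omega$ increase with $n$, and their union is $\lambda+\Omega$. Put $F_n(x)=\{y:f(x,y)\notin\Omega_n\}$. Then $F_n$ satisfies (a), (b) and (d) of Theorem 2, with $L=\bigcap_{x\in K}F_n(x)$.

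Suppose that $y\in\overline{F_n^*(y)}$ and that $f(\cdot,y)$ is upper semicontinuous at $y$. Then some $x$ satisfies both $f(x,y)\in\Omega_n$ and $f(x,y)\le f(y,y)+e/n$. This gives $f(y,y)\in\lambda+\Omega$, which was excluded. So (c) of Theorem 2 holds too.

The sets $\bigcap_{x\in X}F_n(x)$ are therefore nonempty. They are compact and decreasing, and any common point serves as $y_0$. ∎

**Corollary 1.** *Let $E$ be order complete, let $f$ satisfy the hypotheses of Theorem 4 with $\Omega=E\setminus(-C)$, and let $f$ be bounded above on the diagonal. Then, for some $y_0\in X$,*
$$\sup_x f(x,y_0)\le\sup_x f(x,x).$$

*Proof.* Take $\lambda=\sup_xf(x,x)$. ∎

If $X$ is compact, (d) holds with $K=X$. For $E=\mathbb R$ we obtain (1) as stated in the Introduction.

Our last inequality involves no contractibility assumption. Given a family $\Phi$ of real functions on $X$, an *open box* is a finite intersection of sets $\{x:a<\varphi(x)<b\}$ with $\varphi\in\Phi$. In a cube we take for $\Phi$ the coordinates. The empty set counts as connected. The next lemma is close to results of Brown [6] on Menger connected sets and of Basu, Gabrielov and Vorobjov [3] on semi-monotone sets.

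**Lemma 4.** *If a nonempty set $D\subset[0,1]^J$ meets each open box in a connected set, then $\overline D$ has property* (N) *for the base of open boxes.*

*Proof.* First, a nonempty open set $O\subset\mathbb R^n$ that meets every product of intervals in a connected set is contractible. Indeed, its projection $O'$ to $\mathbb R^{n-1}$ has the same property, and the fibres are open intervals. A partition of unity gives a continuous cross-section $O'\to O$, and $O$ deforms along the fibres onto its image. Induction on $n$ applies.

Since $\overline D$ is compact, the nerve of a cover is the directed union of the nerves of its finite subcovers. So we need only consider a finite cover $(B_i)$. It involves finitely many coordinates, and after projecting we may assume that $D$ and the $B_i$ lie in $\mathbb R^n$.

Choose open boxes $B_i'$ with compact closures in $B_i$ that still cover $\overline D$ and have the same nerve on it. Put $G=(-\varepsilon,\varepsilon)^n$ and $O=D+G$. For small $\varepsilon$, the $B_i'$ cover $O$, and their nerve on $O$ is again the same.

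Let $B$ be a product of intervals. Then $O\cap B$ is the union of the nonempty convex sets $(x+G)\cap B$, where $x$ runs over the connected set $D\cap(B+G)$. Each of these convex sets meets those belonging to all nearby $x$. Hence $O\cap B$ is connected.

By the first paragraph, $O$ and all nonempty sets $O\cap B'_\sigma$ are contractible. The nerve theorem completes the proof. ∎

**Corollary 2.** *Let $X$ be a nonempty compact space and $\Phi$ a family of continuous real functions separating its points. Let $f:X\times X\to\mathbb R$ be such that:*

(a) *each set $\{x:f(x,y)>\lambda\}$ meets each open box in a connected set;*

(b) *$f(x,\cdot)$ is lower semicontinuous, for every $x$;*

(c) *$f(\cdot,y)$ is upper semicontinuous at $y$, for every $y$.*

*Then* (1) *holds.*

*Proof.* After rescaling, $\Phi$ embeds $X$ in the cube $Q=[0,1]^\Phi$. The minimum in (1) is attained, by (b). If (1) fails, choose a real $\lambda$ strictly between its two sides. Put
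$$S(y)=\{x\in X:f(x,y)>\lambda\}\quad(y\in X),\qquad S(y)=X\quad(y\in Q\setminus X).$$
Then $S$ has open fibres in $Q$ and nonempty values. The values meet each open box in a connected set; for $X$ itself, let the level in (a) tend to $-\infty$.

By Lemma 4, the l.s.c. multifunction $T(y)=\overline{S(y)}$ satisfies the hypotheses of Theorem 1 on $Q$, with $\Sigma=\emptyset$. By (c), it has no fixed point. This is a contradiction. ∎

*Remark.* On a compact convex set, with $\Phi$ consisting of affine functions, quasi-concavity in $x$ implies (a). The converse is false: on the square, with the two coordinates, $f(x,y)=\max(x_1,x_2)$ satisfies (a).

## 4. Some Counterexamples

In each example, $T$ has nonempty weakly H-convex values and no fixed point. We put $F(x)=\{y:x\notin T(y)\}$, so that $F^*=T$ and $\bigcap_xF(x)=\emptyset$. The function $f$ equal to $1$ for $x\in T(y)$ and to $0$ otherwise then violates (1).

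**Example 1** (smallness cannot be omitted). Let $Q=[0,1]^{\mathbb N}$, with the box structure and the metric $\sum_{j\ge1}2^{-j}|x_j-y_j|$. Let $Q_0$ be the set of points with finitely many nonzero coordinates. Put
$$F(x)=\{y:y\ge x\}\quad(x\in Q_0),\qquad F(x)=\{y:y\le x\}\quad(x\notin Q_0).$$
These sets are closed, and $x\in F(x)$. Only $(1,1,\dots)$ lies in all sets of the first kind, so the total intersection is empty. We have
$$T(y)=\{x\in Q_0:x_j>y_j\text{ for some }j\}\cup\{x\notin Q_0:x_j<y_j\text{ for some }j\}.$$

Let $B=\prod[a_j,b_j]$ meet $T(y)$. We show that $M=B\cap T(y)$ is contractible. If $b\in Q_0$, then $B\subset Q_0$ and $M$ is star-shaped about $b$. If $a\notin Q_0$, then $B\cap Q_0=\emptyset$ and $M$ is star-shaped about $a$.

Suppose then that $a\in Q_0$ and $b\notin Q_0$. For $x\in B\setminus\{y\}$ and $t\in[0,1]$, put
$$u=\sum_j2^{-j}(y_j-x_j)^+,\qquad v=\sum_j2^{-j}(x_j-y_j)^+,\qquad d=u+v,\qquad \theta=\frac{(u-v)^+}{d},$$
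$$h(x,t)_j=(1-r_j)x_j+r_j\big(a_j+\theta(b_j-a_j)\big),\qquad r_j=\min\{1,\ jtd/5\}.$$
The map $h$ is continuous with values in $B$, and $h(x,0)=x$. It moves $x$ by at most $2d/5<d/2$.

Let $t>0$. Then $h(x,t)_j=\theta b_j$ for large $j$. If $\theta=0$, then $h(x,t)\in Q_0$; also $v\ge d/2$, so some coordinate of $h(x,t)$ is larger than that of $y$. If $\theta>0$, then $h(x,t)\notin Q_0$; also $u>d/2$, so some coordinate is smaller than that of $y$. In either case $h(x,t)\in M$. Hence the inclusion $M\subset B\setminus\{y\}$ is a homotopy equivalence.

Finally, choose $c\in B$ differing from $y$ in infinitely many coordinates. The homotopy $x_j\mapsto x_j+\min\{1,jt\}(c_j-x_j)$ contracts $B\setminus\{y\}$ to $c$.

Projecting onto countably many coordinates, we get the same example in any infinite cube. Together with Theorem 4, this shows: *on $[0,1]^J$ with the box structure,* (1) *holds for all $f$ lower semicontinuous in $y$ with weakly H-convex sets $\{x:f(x,y)>\lambda\}$ if and only if $J$ is finite.*

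**Example 2** (local H-convexity cannot be omitted). Let $X$ be the closed unit disc, with $\Gamma_A=X$. Every contractible subset is weakly H-convex.

Divide the circle $S^1$ into three equal closed arcs. For $|y|=1$, let $T(y)$ be the union of those arcs that do not contain $y$. For $|y|<1$, let $n$ be the least positive integer with $|y|\le1-1/n$, and put
$$T(y)=S^1\setminus\{e^{it}:0<t<1/n\}.$$
Every value is a closed arc not containing $y$. For $x\in S^1$, the set $F(x)\cap S^1$ is the intersection of those of the three arcs that contain $x$, and $F(x)\setminus S^1$ is empty or a closed disc (possibly a point). For other $x$ we have $F(x)=X$. So $T$ has open fibres.

**Example 3** (H-compactness does not suffice). Let $X=[0,\infty)\times[0,1]$. Let $\Gamma_A$ be the smallest box containing $A$ if both its sides are shorter than $1$, and $X$ otherwise. This space is locally H-convex. The rectangles $[0,n]\times[0,1]$ are weakly H-convex, so $K=\{(0,0),(0,1)\}$ is H-compact.

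For $y=(s,t)$, let $T(y)$ be the union of:

- the half-strip $[\lfloor s\rfloor+1,\infty)\times[0,1]$;
- the lower edge $[0,\infty)\times\{0\}$, if $t>0$;
- the upper edge $[0,\infty)\times\{1\}$, if $t<1$.

The fibres are open, and the values are closed and contractible. A box of height less than $1$ meets at most one of the two edges, so its intersection with $T(y)$ is empty or contractible. Thus the values are weakly H-convex. Each of them meets $K$, so $\bigcap_{x\in K}F(x)=\emptyset$.

Theorem 2 therefore fails with "H-compact" in (d). The function $(1+s)f(x,y)$ shows the same for Theorem 4.

**Example 4** (two functions). Give the unit square the box structure, and let $a=(0,0)$ and $b=(1,1)$. Put $T(a)=\{b\}$ and $T(b)=\{a\}$. For any other $y$, let $T(y)$ be one of the two boundary arcs from $a$ to $b$ that misses $y$.

Put $G(a)=\{a\}$, $G(b)=\{b\}$, and $G(x)=X$ otherwise. Then $x\in F(x)\subset G(x)$, each $G(x)$ is closed, and each $F^*(y)$ is closed and weakly H-convex. Yet $\bigcap_xG(x)=\emptyset$.

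So the two-multifunction Theorem 2 of [2] does not extend to weakly H-convex sets. Let $g(x,\cdot)$ be the indicator function of $X\setminus G(x)$. The pair $g\le f$ shows the same for Theorems 3 and 4 of [2].
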